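\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assum}{Assumption}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\one}{\mathbf{1}}
\newcommand{\uh}{\underline{h}}
\newcommand{\ur}{\underline{\rho}}

\begin{document}

\title{The Gain Needed for Collision Avoidance in Sweep Coverage with Workload Memory: Two Agents versus Three or More}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In sweep coverage with workload memory, $n$ agents divide a region along the trajectories of moving partition bars. This paper asks which control gains keep the bars apart in every environment. We consider rectangles of arbitrary length, initially balanced workloads, and all measurable workload densities between a floor $\ur$ and a ceiling $r\ur$. The answer depends on the normalized gain $K=\kappa\ur\epsilon^2/v$, where $\kappa$ is the gain, $\epsilon$ the bar length and $v$ the forward speed. For two agents we find an exact threshold: collisions are excluded for all $r$ at once if and only if $K\geq K_*\approx1.056$, the root of an explicit equation. For three or more agents no gain has this property. The gain they need is $n^2(r-1)^2/r$, up to absolute constant factors, for all $n\geq3$ and $r>1$. The explicit condition $K\geq\frac58n^2r$ is sufficient, even from unbalanced initial positions.
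\end{abstract}

\section{Introduction}

A team of mobile agents usually covers a region by splitting it into one subregion per agent \cite{choset,cortes}. When the workload is unknown in advance, the split must be computed while the team advances. Zhai and Hong \cite{zh} do this one strip at a time. Zhai \cite{zhai} removes the strips: each agent carries a virtual partition bar, which advances at constant speed and drifts toward the side that has accumulated more workload. The trajectories of the bars become the boundaries of the subregions. A journal version of that work is \cite{zxc}.

These trajectories define a partition only while they do not meet, so every performance estimate for the algorithm rests on collision avoidance. Theorem~3.3 of \cite{zhai} guarantees it when the gain is so small that the bars have no time to reach one another. In a region of length $l$ this requires $\kappa=O(l^{-2})$, and no fixed gain is covered for all lengths. This leads to our question: \emph{which gains are safe in arbitrarily long regions, and what must the designer know about the workload in order to choose one?} We have not found this question in the literature.

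Related effects are known in other models. The size of the network can destabilize high-order consensus \cite{tegling} and can cause loss of coverage under event-triggered communication \cite{vickery}. In strings of vehicles, collisions can be prevented by singular interactions \cite{choi}. The law studied here has no such interaction, and nothing in it measures the distance between bars.

Our analysis uses a heat equation with time-dependent conductances. The known Gaussian estimates for such equations, discussed in \cite{huang}, use upper and lower bounds on the conductances. We need estimates that are independent of the upper bound. To obtain them we borrow H\"aggstr\"om's observation that pairwise averaging on a line produces unimodal profiles \cite{hagg,hh}, and Kruzhkov's doubling of variables \cite{kruzhkov}. One of our counterexamples uses the classical pumping of a swing \cite{arnold}.

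For rectangular regions and initially balanced workloads, our contributions are the following.
\begin{enumerate}
\item We determine the necessary and sufficient gain up to absolute constants, in all parameters at once (Theorem~\ref{main}). It is a lower bound on the gain and does not involve the length of the region. Theorem~\ref{high} gives an explicit sufficient condition.
\item We show that two agents need to know only the floor of the density, and we find the exact gain that they then need (Theorem~\ref{two}).
\item We show that three or more agents also need to know the ceiling. However large the gain, two thin layers of workload can force a collision (Theorem~\ref{three}).
\end{enumerate}

Section~\ref{sec:prob} describes the model. Section~\ref{sec:main} states and proves the results. Section~\ref{sec:num} evaluates them on examples, and Section~\ref{sec:con} concludes.

\section{Problem Formulation}\label{sec:prob}

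Let $n\geq2$ agents sweep the rectangle $[0,l_a]\times[0,l]$. Following \cite{zhai}, bar $i$ occupies the segment $\{x_i(t)\}\times[vt,vt+\epsilon]$ and obeys
$$
\dot x_i=\kappa(m_{i+1}-m_i),\qquad 1\leq i\leq n-1,
$$
where $m_i$ is the workload assigned so far to agent $i$. The walls are $x_0=0$ and $x_n=l_a$. The rate at which the agents sweep does not enter this law.

\begin{assum}\label{ass}
The workload density $\rho$ is measurable, and $0<\ur\leq\rho\leq\bar\rho<\infty$.
\end{assum}

We measure $x$, $y$, $t$ and $\rho$ in units of $l_a$, $\epsilon$, $\epsilon/v$ and $\ur$, and put
$$
K=\frac{\kappa\ur\epsilon^2}{v},\qquad \mu=\frac{K}{n^2},\qquad r=\frac{\bar\rho}{\ur}.
$$
We call $r$ the contrast. Since $l$ is arbitrary, we work on $[0,1]\times[0,\infty)$ with $1\leq\rho\leq r$. The system becomes
\begin{equation}\label{sys}
\dot x_i=K(m_{i+1}-m_i),\qquad m_i=p_i+w_i,
\end{equation}
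where
$$
p_i(t)=\int_0^t\!\int_{x_{i-1}(y)}^{x_i(y)}\rho\,dx\,dy,\qquad
w_i(t)=\int_t^{t+1}\!\!\int_{x_{i-1}(t)}^{x_i(t)}\rho\,dx\,dy .
$$
The workload $p_i$ lies behind the bars and is assigned permanently. The workload $w_i$ lies in the \emph{window} $t\leq y\leq t+1$ and can still change hands. In the variables $(x,p)$ this is a differential equation that is Lipschitz in the state and measurable in time, so it has a unique solution.

\begin{defn}
A \emph{collision} occurs when one of the gaps $d_i=x_i-x_{i-1}$, $1\leq i\leq n$, vanishes. The \emph{balanced start} is the unique initial configuration with $m_1(0)=\dots=m_n(0)$.
\end{defn}

\begin{defn}
The gain $K>0$ is \emph{safe for $(n,r)$} if no measurable density with $1\leq\rho\leq r$ produces a collision from the balanced start.
\end{defn}

Solutions are considered only up to their first collision. Inequalities between vectors are entrywise, $e_i$ is a coordinate vector and $\one$ is the vector of ones. Let
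$$
(Du)_i=u_{i+1}-u_i,\qquad L_a=D^T\mathrm{diag}(a)D,\qquad L=D^TD,
$$
and let $\Delta U_k=U_{k+1}-2U_k+U_{k-1}$. Put
$$
\lambda_j=4\sin^2\frac{j\pi}{2n},\qquad \chi_j(i)=\sqrt2\cos\frac{j\pi(i-1/2)}{n}.
$$
For $1\leq j\leq n-1$ we have $L\chi_j=\lambda_j\chi_j$ and $4j^2\leq n^2\lambda_j\leq\pi^2j^2$. These $\chi_j$ and $\one$ form an orthonormal basis for the inner product $\langle u,u'\rangle=\frac1nu\cdot u'$.

\section{Main Results}\label{sec:main}

We begin with three lemmas. The first shows that the workloads obey a heat equation whose conductances are the workloads under the bars.

\begin{lemma}\label{dyn}
For almost every $t$,
\begin{equation}\label{heat}
\dot d=-KLm,\qquad \dot m=-KL_{a(t)}m+f,\qquad \dot p=b,
\end{equation}
where $f_i=\int_{x_{i-1}}^{x_i}\rho(x,t+1)dx$ and $b_i=\int_{x_{i-1}}^{x_i}\rho(x,t)dx$. The measurable coefficient $a_i(t)$ lies between the essential infimum and supremum of $A(\cdot,t)=\int_t^{t+1}\rho(\cdot,y)dy$ on every neighborhood of $x_i(t)$. In particular $1\leq a_i\leq r$, and each of $f$, $b$, $w$ lies between $d$ and $rd$.
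\end{lemma}

\begin{proof}
Only the equation for $m$ needs proof. With $F(x,y)=\int_0^x\rho(x',y)dx'$, we have
$$
M_i(t):=m_1+\dots+m_i=\int_0^{t+1}F\big(x_i(\min\{y,t\}),y\big)dy .
$$
Since $F(\cdot,y)$ and $x_i$ are Lipschitz,
$$
M_i(t+s)-M_i(t)=\int_t^{t+s}F(x_i(\tau),\tau+1)d\tau+\int_{x_i(t)}^{x_i(t+s)}A(x,t)dx+O(s^2).
$$
Thus $\dot M_i=F(x_i,t+1)+a_i\dot x_i$ almost everywhere. Where $\dot x_i\neq0$, the number $a_i$ is a limit of averages of $A(\cdot,t)$ over intervals shrinking to $x_i(t)$. Where $\dot x_i=0$, we define it as the lower limit of the centered averages. Taking differences in $i$ completes the proof.
\end{proof}

Let $P(t,s)$ be the transition matrix of $\dot u=-KL_{a(t)}u$. It is doubly stochastic. Write $\sum'$ for a sum over $j=1,3,\dots,2n-1$, and define
$$
\bar h(t)=(e^{-KtL})_{11}=\frac1n+\frac2n\sum_{j=1}^{n-1}\cos^2\frac{j\pi}{2n}\,e^{-K\lambda_jt},\qquad
\uh(t)=\frac4{n^3}{\sum}'\,\frac{1-e^{-K\lambda_jt}}{\lambda_j}.
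$$

\begin{lemma}\label{kernel}
Let the coefficients $a_i\geq1$ be bounded and measurable, and let $t>s$.
\begin{enumerate}
\item[(a)] Every row and every column $u$ of $P(t,s)$ satisfies $\|u\|_\infty\leq\bar h(t-s)$ and $\|Du\|_1\leq2\bar h(t-s)$.
\item[(b)] $P_{ii}(t,s)\geq\uh(t-s)$ for every $i$.
\item[(c)] For $t>0$, we have $\bar h(t)\leq\frac1n\big(1+(\mu t)^{-1/2}\big)$ and $\dot{\uh}\geq\frac85\mu(\bar h-\uh)\geq0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The transpose of $P$ is the transition matrix for the time-reversed coefficients, so it suffices to treat columns. Take $s=0$ and $u(t)=P(t,0)e_i$.

The vector $u(t)$ is unimodal, that is, first nondecreasing and then nonincreasing. Indeed, moving two adjacent entries toward their mean preserves unimodality \cite[Lemma 2.4]{hh}. By step-function approximation of $a$ and the Lie product formula, $P$ is a limit of products of such operations.

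The sums $U_k=u_1+\dots+u_k$ satisfy $\dot U_k=Ka_k\Delta U_k$, with $U_0=0$ and $U_n=1$. Let $V^j_k$ be the corresponding sums for $e^{-KtL}(e_1+\dots+e_j)/j$. This vector stays nonincreasing, by the maximum principle for its differences. Hence $\dot V^j_k=K\Delta V^j_k\leq0$.

(a) Consider $S_{k,l}=U_l-U_k-V^1_{l-k}$ for $0\leq k\leq l\leq n$. It is nonpositive at $t=0$, and it vanishes when $l-k\in\{0,n\}$. Suppose that its maximum over $(k,l)$ is positive, and take a maximizing pair. If $l<n$, then $\Delta U_l\leq\Delta V^1_{l-k}\leq0$, so $\dot U_l\leq\dot V^1_{l-k}\leq0$. If $k>0$, then likewise $-\dot U_k\leq\dot V^1_{l-k}\leq0$. At least one case applies, and $U_0,U_n$ are constant, so $\dot S_{k,l}\leq0$. It follows that $S\leq0$ at all times. Taking $l=k+1$ gives $\|u\|_\infty\leq V^1_1=\bar h$. Unimodality gives $\|Du\|_1\leq2\|u\|_\infty$.

(b) Let
$$
\gamma_k(t)=\frac1{2n}\sum_{j=0}^{2n-1}e^{-K\lambda_jt}\cos\frac{jk\pi}{n}
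$$
be the heat kernel of the cycle of length $2n$. It is nonincreasing in $k$ for $0\leq k\leq n$, again by the maximum principle for differences. Put $E_k=K\int_0^t(\gamma_{n-k}-\gamma_n)d\tau$ for $|k|\leq n$. Then $E$ is even, $E_0=0$, and $\Delta E_k=\gamma_{n-k}(t)$ for $|k|<n$. Hence
$$
\frac{E_{k+1}-E_k}{2k+1}=\frac1{2(2k+1)}\sum_{|j|\leq k}\gamma_{n-j}(t)
$$
is nondecreasing for $0\leq k<n$. So is its weighted average $E_k/k^2$, and therefore $E_k\leq k^2E_n/n^2$. By definition $\uh=4E_n/n^2$. Since $\gamma_k\to1/(2n)$, the function $\uh$ increases to $1/n$.

Fix $t$. By unimodality, and after a reflection if necessary, $u(t)$ is nonincreasing on $\{i,\dots,n\}$. We have $U(0)\leq V^i(0)$ and $\dot V^i_k\geq Ka_k\Delta V^i_k$, so $U\leq V^i$. Thus
$$
u_i\geq\frac{1-U_{i-1}}{n-i+1}\geq\frac{1-V^i_{i-1}}{n-i+1}.
$$
If $i=n$, the right side is $1/n\geq\uh$. If $i<n$, it is at least $(1-V^i_i)/(n-i)$, by concavity of $V^i$. Now $\dot V^i$ solves the heat equation with zero boundary values and initial value $-Ke_i/i$. By the method of images, $\dot V^i_i=-K(\gamma_0-\gamma_{2i})/i$. Consequently
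$$
u_i\geq\frac{E_n-E_{n-2i}}{i(n-i)}\geq\frac{4E_n}{n^2}=\uh .
$$

(c) The first bound follows from $2\sum_{j\geq1}e^{-4\mu j^2t}\leq(\mu t)^{-1/2}$. For the second, put $\Sigma=\sum'e^{-K\lambda_jt}$, so that $\dot{\uh}=4\mu\Sigma/n$. Bounding each even-indexed exponential in $\bar h$ by the preceding one and using $\lambda_j=\lambda_{2n-j}$, we get $0\leq\bar h-1/n\leq2\Sigma/n$. Since $\lambda_1\geq8/n^2$, we also have $0\leq1/n-\uh\leq\Sigma/(2n)$. Adding these two bounds completes the proof.
\end{proof}

The third lemma says that, when $n\geq3$, diffusing workload can temporarily give more than their final share to agents who started with none of it. We use the following data.
\begin{itemize}
\item For $n\geq4$, let $k=\lfloor n/4\rfloor$, $g\equiv1$ on $[0,1]$, and $\psi_i=\frac1n\max\big\{0,\min\{i-k,\frac{n+1}2-i\}\big\}$.
\item For $n=3$, let $k=1$ and $\psi=e_2/3$. Let $g=\frac32$ on $[\frac16,\frac12]\cup[\frac56,1]$ and $g=\frac12$ elsewhere.
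\end{itemize}
Put $g_i=g(i/n)$, $\phi^0=(e_1+\dots+e_k)/n$ and $\bar\psi=\langle\psi,\one\rangle$. In both cases $g$ has integral $1/n$ over each interval $[\frac{i-1}n,\frac in]$, and
$$
0\leq\psi\leq\one,\qquad\|D\psi\|_\infty\leq1/n,\qquad\psi\cdot\phi^0=0 .
$$

\begin{lemma}\label{over}
There are absolute constants $\tau_0\geq2$ and $c_0>0$ such that, for all $n\geq3$ and $\tau\in[\tau_0-1,\tau_0]$,
$$
\psi\cdot e^{-\tau n^2L_g}\phi^0\geq\frac kn\bar\psi+c_0 .
$$
\end{lemma}

\begin{proof}
The term $\frac kn\bar\psi$ is the contribution of the eigenvector $\one$. Let $n\geq4$. Both $\psi$ and $\phi^0$ are nonzero and supported where $\chi_1>0$. Hence $\langle\psi,\chi_1\rangle\langle n\phi^0,\chi_1\rangle$ is positive. As a product of Riemann sums it has a positive limit, so it is at least an absolute constant $c_1>0$. By the Cauchy--Schwarz inequality, the nonconstant modes together contribute at least $c_1e^{-\pi^2\tau}-e^{-16\tau}$. This is positive for all large $\tau$.

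For $n=3$, the nonzero eigenvalues of $L_g$ are $2\pm\sqrt7/2$. An eigenvector $u$ for the smaller one, $\lambda$, satisfies $u_2=(1-\frac23\lambda)u_1$, so $u_1u_2>0$. Its contribution is therefore positive, and it dominates that of the larger eigenvalue for large $\tau$. It remains to take $\tau_0$ large enough for both cases.
\end{proof}

We now give two sufficient conditions for collision avoidance.

\begin{theorem}\label{high}
If $K\geq\frac58n^2r$, then no collision occurs from any initial configuration with positive gaps.
\end{theorem}

\begin{proof}
Suppose that the first collision is $d_i(T)=0$. Then $w_i(T)=0$. On $[0,T)$ we have $\dot p_i=\theta(m_i-p_i)$, where $\theta=b_i/w_i\in[0,r]$. Put $\beta(t)=\theta(t)e^{-\int_t^T\theta}$. Solving for $p_i$ and applying variation of constants to (\ref{heat}) gives
\begin{equation}\label{dual}
w_i(T)=m_i(T)-\int_0^T\beta m_i\,dt=\Psi(0)\cdot m(0)+\int_0^T\Psi(s)\cdot f(s)\,ds,
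\end{equation}
where
$$
\Psi_j(s)=P_{ij}(T,s)-\int_s^T\beta(t)P_{ij}(t,s)\,dt .
$$
Since $\frac85\mu\geq r\geq\theta$, Lemma~\ref{kernel}(c) yields
$$
\frac d{dt}\Big(e^{-\int_t^T\theta}\,\uh(t-s)\Big)\geq\beta(t)\bar h(t-s).
$$
Integrating over $[s,T]$ and using parts (a) and (b), we obtain
$$
\Psi_i(s)\geq\uh(T-s)-\int_s^T\beta(t)\bar h(t-s)dt\geq0 .
$$
Moreover, $-\dot\Psi=-KL_a\Psi-\beta e_i$ and $\Psi(T)=e_i$. In reversed time, the entries $\Psi_j$ with $j\neq i$ thus solve a heat equation with zero initial values and the nonnegative boundary value $\Psi_i$. Hence $\Psi\geq0$. Finally, $\Psi_i(s)f_i(s)>0$ for $s$ slightly below $T$. So (\ref{dual}) gives $w_i(T)>0$, a contradiction.
\end{proof}

When the contrast is close to one, a much smaller gain is enough.

\begin{theorem}\label{weak}
There is an absolute constant $\eta_0>0$ such that $K$ is safe for $(n,r)$ whenever $\mu\leq2$ and $r-1\leq\eta_0\sqrt\mu$.
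\end{theorem}

\begin{proof}
Put $\delta=r-1$ and $\eta=\delta/\sqrt\mu$. We may assume $\eta\leq1/2$, so that $\delta\leq\sqrt2\eta<1$. In this proof $C$ denotes absolute constants. Let $\Pi$ be the projection that subtracts the mean of a vector, and set
$$
\xi=nd-\one,\qquad z=n\Pi m,\qquad q=n\Pi p,\qquad \omega_u=n\Pi(u-d)\quad\text{for }u=f,b,w .
$$
By Lemma~\ref{dyn},
\begin{equation}\label{lin}
z=q+\xi+\omega_w,\qquad \dot q=\xi+\omega_b,\qquad \dot\xi=-KLz,\qquad \dot z=-KL_az+\xi+\omega_f .
\end{equation}
At the balanced start $z=q=0$ and $d_i\leq w_i=w_j\leq rd_j$ for all $i,j$, so $\|\xi(0)\|_\infty\leq\delta$. We work on the maximal interval on which $\|\xi\|_\infty<1$. There $\|\omega_u\|_\infty\leq2\delta$. It suffices to prove $\|\xi\|_\infty\leq C\eta$ on this interval, since for small $\eta_0$ the interval is then infinite.

\emph{Step 1: smoothed variables.} Denote coefficients along $\chi_j$ by hats, and put $\nu=\nu_j=K\lambda_j$. Let $G$ solve
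\begin{equation}\label{G}
\ddot G+\nu\dot G+\nu G=0,\qquad G(0)=0,\quad\dot G(0)=1 .
\end{equation}
The first three equations of (\ref{lin}) give
\begin{align*}
\hat\xi_j&=\dot G\,\hat\xi_j(0)-\nu G*\hat\omega_{b,j}-\nu\dot G*\hat\omega_{w,j},\\
\hat q_j&=G\,\hat\xi_j(0)+(\dot G+\nu G)*\hat\omega_{b,j}-\nu G*\hat\omega_{w,j}.
\end{align*}
The characteristic roots of (\ref{G}) are $\frac12(-\nu\pm\sqrt{\nu^2-4\nu})$, and so
\begin{align*}
&\sqrt\nu|G|+|\dot G|\leq Ce^{-\nu t/2}&&(\nu\leq1),\\
&\nu|G|\leq Ce^{-t/2},\qquad\nu|\dot G|\leq C(\nu e^{-\nu t/2}+e^{-t/2})&&(\nu\geq1).
\end{align*}
Consider
$$
N=\sum_{j=1}^{n-1}\Big(\frac{|\hat\xi_j|}{\sqrt{1+\nu_j}}+\frac{\sqrt{\nu_j}\,|\hat q_j|}{1+\nu_j}\Big).
$$
After multiplication by these weights, each convolution kernel is at most $C(\sqrt\nu e^{-\nu t/2}+\nu^{-1/2}e^{-t/2})$ in absolute value, and each coefficient of $\hat\xi_j(0)$ is at most $C\nu^{-1/2}$. The Cauchy--Schwarz inequality in $j$ and Parseval's identity give
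$$
N\leq C\delta\int_0^\infty\Big(\sum_j\nu_je^{-\nu_jt}\Big)^{1/2}dt+C\delta\Big(\sum_j\nu_j^{-1}\Big)^{1/2}\leq C\eta .
$$
Here we used $4\mu j^2\leq\nu_j\leq\pi^2\mu j^2$ and substituted $\tau=\mu t$. The function $(\sum_{j\geq1}j^2e^{-4j^2\tau})^{1/2}$ is integrable, being $O(\tau^{-3/4})$ at zero and exponentially small at infinity.

Let $R=(I+KL)^{-1}$, which is a stochastic matrix. Since $\|\chi_j\|_\infty\leq\sqrt2$ and $\|\sqrt KD\chi_j\|_\infty\leq\sqrt{2\nu_j}$, we conclude that
\begin{equation}\label{smooth}
\|R\xi\|_\infty+\|\sqrt KDR\xi\|_\infty+\|\sqrt KDRq\|_\infty\leq C\eta .
\end{equation}

\emph{Step 2: removal of the smoothing.} Put $\zeta=z-Rq=KLRq+\xi+\omega_w$. Using the last equation of (\ref{lin}) and $\xi=R\xi+KLR\xi$, we find
$$
\dot\zeta+KL_a\zeta+\zeta=F_0+\sqrt KD^TF_1,
$$
where
$$
F_0=R\xi+\omega_f+\omega_w-R\omega_b,\qquad F_1=2\sqrt KDR\xi-\mathrm{diag}(a-\one)\sqrt KDRq .
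$$
Both have supremum norm at most $C\eta$ by (\ref{smooth}). Since $\zeta(0)=0$ and $\sqrt K\,\bar h(s)\leq\sqrt\mu+s^{-1/2}$, Lemma~\ref{kernel}(a) gives
$$
\|\zeta\|_\infty\leq C\eta\int_0^\infty e^{-s}\big(1+2\sqrt K\,\bar h(s)\big)ds\leq C\eta .
$$
The vector $\tilde q=q-Rq$ starts at zero and satisfies $\dot{\tilde q}+\tilde q=\zeta-\omega_w+\omega_b-R\xi-R\omega_b$. Hence $\|\tilde q\|_\infty\leq C\eta$. The same bound follows for $\xi=\zeta-\tilde q-\omega_w$.
\end{proof}

For two agents the contrast can be eliminated altogether.

\begin{theorem}\label{two}
Let $K_*\approx1.056$ be the unique root in $(0,2)$ of
\begin{equation}\label{Kstar}
e^K\Big(\frac K\omega\sin\omega-\cos\omega\Big)=1,\qquad\omega=\sqrt{K(2-K)} .
\end{equation}
The gain $K$ is safe for $(2,r)$ for every $r$ if and only if $K\geq K_*$.
\end{theorem}

\begin{proof}
Let $\Xi$ solve $\Xi''=K(1+2\Xi'-2\Xi)$ with $\Xi(0)=\Xi'(0)=0$. Integration gives
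\begin{equation}\label{volt}
\Xi'(s)=Ks+2K\int_0^s(1-s+\tau)\,\Xi'(\tau)\,d\tau .
\end{equation}
The kernel is nonnegative for $s\leq1$. The Neumann series therefore shows that $\Xi'>0$ on $(0,1]$, that $\Xi(1)>K/2$, and that $\Xi(1)$ increases continuously and strictly from $0$ as $K$ increases. For $K<2$,
$$
\Xi(s)=\frac12+\frac12e^{Ks}\Big(\frac K\omega\sin\omega s-\cos\omega s\Big).
$$
Thus $K_*$ is well defined, and $\Xi(1)\geq1$ exactly when $K\geq K_*$.

Write $x=x_1$ and $\Phi(x,y)=\int_0^x\rho(x',y)dx'-\int_x^1\rho(x',y)dx'$. Then $\Phi$ increases in $x$ with slope at least $2$, and $\Phi(1,y)\geq1$. The system reads
$$
\dot x=-Kz,\qquad z(t)=\int_0^{t+1}\Phi\big(x(\min\{y,t\}),y\big)dy .
$$

\emph{Sufficiency.} Let $K\geq K_*$, and suppose that the first collision occurs at time $T$. By symmetry we may assume $x(T)=1$. For $0\leq s\leq\min\{1,T\}$ put $\xi(s)=1-x(T-s)$. Then $\xi'$ is Lipschitz and $\xi'(0)\geq0$. Computing $z(T)-z(T-s)$ gives
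$$
\frac{\xi'(s)-\xi'(0)}K=\int_{T-s}^{T-s+1}\Big[\Phi\big(x(\min\{y,T\}),y\big)-\Phi\big(x(T-s),y\big)\Big]dy+\int_{T-s+1}^{T+1}\Phi(1,y)dy .
$$
The second integral is at least $s$. If $\xi'(0)=0$, the first is $O(s^2)$. So in every case $\xi'>0$ for small $s>0$. As long as $\xi$ is nondecreasing on $[0,s]$, the first integral is at least $2(\xi(s)-\int_0^s\xi)$, which gives
\begin{equation}\label{volt2}
\xi'(s)\geq Ks+2K\int_0^s(1-s+\tau)\,\xi'(\tau)\,d\tau .
\end{equation}
Thus $\xi'$ cannot return to zero, and (\ref{volt2}) holds on the whole interval. If $T\leq1$, we get $\dot x(0)=\xi'(T)>0$, which contradicts the balanced start. If $T>1$, comparison with (\ref{volt}) gives $\xi(1)\geq\Xi(1)\geq1$. Then $x(T-1)\leq0$, which contradicts the choice of $T$.

\emph{Necessity.} Let $K<K_*$. Choose $S>1$ such that $0<\Xi<1$ on $(0,S]$, and put $X(t)=1-\Xi(1+S-t)$ for $1\leq t\leq1+S$. Extend $X$ to a $C^2$ function with values in $(0,1)$ on $[0,1]$, such that $X(0)=1/2$ and $\dot X(0)=0$. The bounded function
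$$
u=\ddot X/K+2\dot X+2X-1
$$
vanishes on $[1,1+S]$. Choose $\eta>0$ with $\eta<X<1-\eta$ on $[0,2]$. Let $u_\pm$ be the positive and negative parts of $u$. Starting from $\rho=1$, add $u_+(y-1)/\eta$ on $[1-\eta,1]\times[1,2]$ and $u_-(y-1)/\eta$ on $[0,\eta]\times[1,2]$.

A bar following $X$ never touches the added workload, which leaves the window by time $2$. Along $X$ we therefore have $z(0)=0$ and $\dot z=2\dot X+2X-1-u=-\ddot X/K$. So $X$ is the solution from the balanced start, and $X(1+S)=1$.
\end{proof}

Next we construct collisions by two different mechanisms. The first is parametric resonance. Put $\mu_0=160^{-2}$.

\begin{theorem}\label{res}
If $r>1$ and $\mu\leq\mu_0\min\{r-1,1\}^2$, then $K$ is not safe for $(n,r)$.
\end{theorem}

\begin{proof}
We may assume $r\leq2$. Put $\xi=\langle d,\chi_1\rangle$ and $\nu=K\lambda_1$, so that $\sqrt\nu\leq\pi(r-1)/160$. Without a collision $\xi$ stays bounded, so it suffices to make it unbounded.

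For $y\leq3$ take $\rho=1$, except that $\rho=1+\eta$ on $[0,\frac1{2n}]\times[1,2]$. For small $\eta>0$ no bar touches this patch. By (\ref{heat}), $\ddot\xi+\nu\dot\xi+\nu\xi$ equals a negative constant on $[0,1]$ and zero on $[1,2]$. Thus $\xi(2)$ is a negative multiple of $\int_1^2G$, with $G$ as in (\ref{G}). Since $G>0$ on $(0,\pi)$, we have $\xi(2)\neq0$.

For $y>3$ let $\rho$ depend on $y$ alone. Then for $t\geq2$,
$$
\ddot\xi+\nu a(t)\dot\xi+\nu\rho(t+1)\xi=0,\qquad a(t)=\int_t^{t+1}\rho\,dy\leq2 .
$$
We define $\rho$ successively along the solution of this equation: $\rho(t+1)=r$ while $\xi\dot\xi<0$, and $\rho(t+1)=1$ while $\xi\dot\xi>0$. Between switches write $\xi=B\sin\varphi$ and $\dot\xi=\omega B\cos\varphi$, with $\omega=\sqrt{\nu\rho(t+1)}$. Then
$$
\dot\varphi=\omega+\nu a\sin\varphi\cos\varphi\in[\sqrt\nu/2,\,2\sqrt\nu],\qquad \dot B/B=-\nu a\cos^2\varphi\geq-2\nu .
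$$
So the switches do not accumulate, and a quarter turn multiplies $B$ by at least $e^{-2\pi\sqrt\nu}$. A switch at $\dot\xi=0$ leaves $B$ unchanged, and a switch at $\xi=0$ multiplies it by $\sqrt r$. Each half turn therefore increases $\ln B$ by at least
$$
\frac12\ln r-4\pi\sqrt\nu\geq(r-1)\Big(\frac14-\frac{\pi^2}{40}\Big)>0 .
$$
Since $|\xi|=B$ whenever $\dot\xi=0$, the proof is complete.
\end{proof}

The second mechanism works at arbitrarily large gains. A dense layer of workload is first shared equally. Just before it leaves the window, a second layer arrives on the left. Some agents then take too much of the first layer, as in Lemma~\ref{over}, and it passes behind the bars before they can hand the excess on.

\begin{theorem}\label{three}
There is an absolute constant $C_0$ with the following property. If $n\geq3$, $\mu\geq\mu_0$ and $r\geq C_0\mu$, then some density with $1\leq\rho\leq r$ produces a collision from the balanced start by time $C_0$.
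\end{theorem}

\begin{proof}
We use the data of Lemma~\ref{over}. Let $Q$ be a large absolute constant, to be fixed at the end. The constants in $O(\cdot)$ are absolute and do not depend on $Q$. Put
$$
J=Q^2,\qquad\vartheta=\frac1{\mu Q^6},\qquad t_0=2-\frac{\tau_0}{\mu J},\qquad T=\frac4{c_0^2\mu_0}.
$$
For large $Q$ we have $1+\vartheta\leq t_0\leq2-\vartheta$. Starting from $\rho=1$, add two disjoint layers:
$$
\frac J\vartheta\,g(x)\quad\text{on }[0,1]\times[2,2+\vartheta],\qquad
\frac Q\vartheta\quad\text{on }[0,k/n]\times(t_0+1,t_0+1+\vartheta].
$$
Then $\rho\leq(\mu_0^{-1}+\frac32Q^8)\mu$. Suppose that there is no collision by time $3+T$.

The bars rest at $x_i=i/n$ until time $t_0$. Let $\phi_i(t)$ be the length of $[x_{i-1},x_i]\cap[0,k/n]$. By (\ref{heat}), for $t\geq t_0$,
\begin{equation}\label{duh}
m(t)=\frac{t_0+1+J}n\one+Qu(t)+u^0(t),\qquad
u(t)=\frac1\vartheta\int_{t_0}^{\min\{t,t_0+\vartheta\}}P(t,s)\phi(s)\,ds .
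\end{equation}
Here $\|u\|_1\leq k/n$. The vector $u^0\geq0$ comes from the background density, and $\|u^0\|_1=t-t_0$.

\emph{Step 1: the first layer is divided unevenly.} Put $\Gamma_i=\int_{x_{i-1}}^{x_i}g\,dx$. For $t\in[t_0,2]$ neither layer has begun to leave the window. Counting the workloads directly gives
$$
m=J\Gamma+Q\alpha\phi+O(1)\quad\text{in }\|\cdot\|_1,\qquad\alpha=\min\{1,(t-t_0)/\vartheta\}.
$$
Comparison with (\ref{duh}) yields
\begin{equation}\label{count}
J(\Gamma-\one/n)=Q(u-\alpha\phi)+O(1)\quad\text{in }\|\cdot\|_1 .
\end{equation}
Hence $\|\Gamma-\one/n\|_1=O(1/Q)$. Taking partial sums gives $|x_i-i/n|=O(1/Q)$. It follows that $\|d-\one/n\|_1=O(1/Q)$, because either $d=\Gamma$ or $n=3$. Therefore
\begin{equation}\label{phi}
\|\phi-\phi^0\|_1\leq\|d-\one/n\|_1+|x_k-k/n|=O(1/Q).
\end{equation}
For large $Q$ we also have $g=g_i$ near $x_i$. Lemma~\ref{dyn} then gives $Jg_i\leq a_i\leq Jg_i+Q+1$ on $[t_0,2]$.

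We claim that, in the Euclidean operator norm,
\begin{equation}\label{pert}
\big\|P(2,s)-e^{-KJ(2-s)L_g}\big\|\leq\frac{Q+1}J,\qquad t_0\leq s\leq2 .
\end{equation}
For unit vectors $Y_0,Z_0$, let $Y(t)=P(t,s)Y_0$ and $Z(t)=e^{-KJ(2-t)L_g}Z_0$. All conductances are at least $J/2$, so the energy identity bounds both $K\int_s^2\|DY\|_2^2dt$ and $K\int_s^2\|DZ\|_2^2dt$ by $1/J$. Also $|\frac d{dt}(Y\cdot Z)|\leq K(Q+1)\|DY\|_2\|DZ\|_2$. Integration proves (\ref{pert}).

For $s\in[t_0,t_0+\vartheta]$ we have $KJ(2-s)/n^2\in[\tau_0-1,\tau_0]$. Since $\|\psi\|_2\|\phi^0\|_2\leq1$, Lemma~\ref{over} together with (\ref{phi}) and (\ref{pert}) gives
$$
\psi\cdot u(2)\geq\frac kn\bar\psi+c_0-O(1/Q),\qquad\psi\cdot\phi(2)=O(1/Q).
$$
By (\ref{count}), at $t=2$ we obtain
\begin{equation}\label{excess}
J\psi\cdot\Gamma(t)\geq J\bar\psi+Q\Big(\frac kn\bar\psi+c_0\Big)-O(1).
\end{equation}

\emph{Step 2: the uneven division becomes permanent.} Summation by parts gives
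$$
\Big|\frac d{dt}\psi\cdot\Gamma\Big|\leq\frac{3K}{2n}\|Dm\|_1 .
$$
The total inflow during $[t_0,2+\vartheta]$ is at most $Q+2$, and $\bar h$ is decreasing. By Lemma~\ref{kernel}(a) and (c), the variation of $\psi\cdot\Gamma$ on $[2,2+\vartheta]$ is at most
$$
\frac{3K}n(Q+2)\int_0^\vartheta\bar h\,dt\leq3(Q+2)\big(\mu\vartheta+2\sqrt{\mu\vartheta}\big)=O(1/J).
$$
So (\ref{excess}) holds throughout $[2,2+\vartheta]$. Since $p(2+\vartheta)\geq\frac J\vartheta\int_2^{2+\vartheta}\Gamma\,dt$, the right side of (\ref{excess}) is a lower bound for $\psi\cdot p(2+\vartheta)$.

\emph{Step 3: the excess cannot be given back.} By Lemma~\ref{kernel},
$$
\psi\cdot u(3+T)\leq k\bar\psi\,\bar h(T)\leq\frac kn\bar\psi+\frac{c_0}2 .
$$
In the absence of a collision, $p$ is nondecreasing and $p\leq m$. Hence (\ref{duh}) gives
$$
\psi\cdot p(2+\vartheta)\leq\psi\cdot m(3+T)\leq J\bar\psi+Q\Big(\frac kn\bar\psi+\frac{c_0}2\Big)+T+5 .
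$$
With Step 2 this yields $Qc_0/2\leq T+O(1)$, which fails for large $Q$. Fix such a $Q$ and take $C_0=\max\{3+T,\ \mu_0^{-1}+\frac32Q^8\}$.
\end{proof}

Combining the five theorems gives the order of the required gain in every regime.

\begin{theorem}\label{main}
For $r>1$, put
$$
\mathcal G_2(r)=\frac{(r-1)^2}{r^2},\qquad\mathcal G_n(r)=\frac{(r-1)^2}{r}\quad(n\geq3).
$$
There are absolute constants $c,C>0$ such that, for all $n\geq2$ and $r>1$, every gain $K\geq Cn^2\mathcal G_n(r)$ is safe for $(n,r)$, and no gain $0<K\leq cn^2\mathcal G_n(r)$ is safe for $(n,r)$.
\end{theorem}

\begin{proof}
Take $C=\max\{5/2,\,4/\eta_0^2\}$ and let $\mu\geq C\mathcal G_n(r)$. If $r\geq2$ and $n\geq3$, then $\mathcal G_n\geq r/4$ and Theorem~\ref{high} applies. If $r\geq2$ and $n=2$, then $K\geq C>K_*$ and Theorem~\ref{two} applies. If $r<2$, then $\mathcal G_n\geq(r-1)^2/4$. In that case Theorem~\ref{weak} applies when $\mu\leq2$, and Theorem~\ref{high} applies when $\mu>2$.

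Take $c=\min\{\mu_0,1/C_0\}$ and let $\mu\leq c\,\mathcal G_n(r)$. If $n=2$ or $r\leq2$, then $\mathcal G_n\leq\min\{r-1,1\}^2$ and Theorem~\ref{res} applies. Otherwise $n\geq3$, $r>2$ and $C_0\mu\leq r$. Then Theorem~\ref{res} applies when $\mu\leq\mu_0$, and Theorem~\ref{three} applies when $\mu>\mu_0$.
\end{proof}

\begin{coro}
A gain that is safe for $(n,r)$ for every $r$ exists if and only if $n=2$.
\end{coro}

\begin{proof}
For $n=2$ use Theorem~\ref{two}. For $n\geq3$ use Theorem~\ref{main} and the fact that $\mathcal G_n(r)\to\infty$.
\end{proof}

\begin{remark}
In the original units, the gain required by $n\geq3$ agents has the order
$$
\kappa\asymp\frac{n^2v}{\epsilon^2}\cdot\frac{(\bar\rho-\ur)^2}{\bar\rho\,\ur^2}.
$$
It involves neither the width nor the length of the region. At a fixed gain and speed, the bar length must grow in proportion to the number of agents.
\end{remark}

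\begin{remark}
Theorem~\ref{res} is consistent with the small-gain condition of \cite{zhai}. A small gain postpones the collision, and that condition makes the region end first. By contrast, the collision in Theorem~\ref{three} occurs within a bounded number of bar lengths.
\end{remark}

\section{Numerical Examples}\label{sec:num}

The numbers in this section are evaluations of the formulas above; no simulation is involved.

The left side of (\ref{Kstar}) is about $0.979$ at $K=1.05$ and about $1.012$ at $K=1.06$, which brackets $K_*$. At $K=1$ we have $\Xi(1)=\frac12(1+e(\sin1-\cos1))\approx0.909$. In the construction of Theorem~\ref{two}, the bar is then drawn to within about $9\%$ of the width from the left wall and sent back by workload at the right wall. That workload passes behind the bar before the bar arrives, and so cannot stop it. For $K\geq K_*$ the region is too narrow for this maneuver.

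The simulation in \cite{zhai} uses $n=5$, $\kappa=1$, $\epsilon=0.01$, $v=8$, $\ur=1$ and $\bar\rho=2$. These values give $\mu=5\times10^{-7}$, which is below $\mu_0\approx3.9\times10^{-5}$. By Theorem~\ref{res}, some density within the same bounds makes the bars collide in a long enough rectangle. By Theorem~\ref{high}, all such densities are handled in every rectangle once $\kappa\epsilon^2\geq250$. Two agents with the same speed and floor and a balanced start need only $\kappa\epsilon^2\geq8K_*\approx8.45$, whatever the ceiling.

\section{Conclusions}\label{sec:con}

For rectangular regions and a balanced start, we determined up to absolute constants the gain at which sweep coverage with workload memory is free of collisions. Two agents have an exact threshold that serves all contrasts. Three or more agents need a gain that grows linearly with large contrast, because workload can pass behind the bars while it is still being relayed between agents. The constants $c$ and $C$ were not optimized, and we did not show that the safe gains for a fixed $(n,r)$ form an interval. These points remain open, as does the case of straight bars between curved walls.

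\end{document}
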